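\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\title{A short proof of lower bounds for the Shannon capacity of four odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon capacity $\Theta(G)$ is the growth rate of the independence numbers of the strong powers of a graph $G$. Using four computer-verified constructions, Itty, Rosin, Carstensen and Reichman proved that $\Theta(C_7)>3.258020$, $\Theta(C_{11})>5.289773$, $\Theta(C_{13})>6.300109$ and $\Theta(C_{15})>7.301399$. We give a short proof of these bounds. Three of them follow from one lemma: if an independent set of size $N\ge2$ in $C_n^d$, $n\ge4$, stays independent when some word is exchanged for an adjacent word, then $\Theta(C_n)^d>N+0.087$. For $C_7$ and $C_{15}$ we quote the earlier computer-found sets of sizes $367$ and $2842$, with one known exchange in each. The proofs for $C_{11}$ and $C_{13}$ use no outside input. For $C_{13}$ we show that $\alpha(C_{13}^{3k})\ge13^k\alpha(C_{39}^k)$, which also gives $\Theta(C_{13})>6.3158$.
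\end{abstract}

\section{Introduction}

The vertices of the strong power $G^d$ of a graph $G$ are the words of length $d$ over $V(G)$. Two different words are adjacent when their letters are equal or adjacent in every position. With $\alpha$ denoting the independence number, the \emph{Shannon capacity} of $G$ is
\[
\Theta(G)=\sup_{d\ge1}\alpha(G^d)^{1/d}.
\]

Shannon~\cite{Shannon} defined this parameter in his study of zero-error communication and found five independent words in $C_5^2$. Lov\'asz~\cite{Lovasz} proved that the resulting bound $\Theta(C_5)\ge\sqrt5$ is tight. The capacities of the longer odd cycles are still undetermined. Before July 2026, the best lower bounds for the four cycles considered here came from independent sets of size $367$ in $C_7^5$~\cite{PS}, sizes $148$ in $C_{11}^3$ and $247$ in $C_{13}^3$~\cite{Baumert}, and size $2842$ in $C_{15}^4$~\cite{dBBZ}. Itty, Rosin, Carstensen and Reichman improved all four bounds. This note gives a simpler proof of their theorem.

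\begin{theorem}[\cite{IRCR}]\label{thm:main}
The following inequalities hold:
\begin{align*}
\Theta(C_7)&>3.258020, & \Theta(C_{11})&>5.289773,\\
\Theta(C_{13})&>6.300109, & \Theta(C_{15})&>7.301399.
\end{align*}
\end{theorem}

\begin{proof}
Section~\ref{sec:constructions} establishes the middle column of Table~\ref{tab:bounds}. Compare it with the last column and take roots.
\end{proof}

\begin{table}[htbp]
\centering
\caption{The four inequalities behind Theorem~\ref{thm:main}.}
\label{tab:bounds}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cll}
\toprule
Graph & Bound from Section~\ref{sec:constructions} & Value to exceed\\
\midrule
$C_7$ & $\Theta(C_7)^5>367.087$ & $3.258020^5=367.0867\ldots$\\
$C_{11}$ & $\Theta(C_{11})^3>148.087$ & $5.289773^3=148.0168\ldots$\\
$C_{13}$ & $\Theta(C_{13})^6\ge62530$ & $6.300109^6=62529.99\ldots$\\
$C_{15}$ & $\Theta(C_{15})^4>2842.087$ & $7.301399^4=2842.001\ldots$\\
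\bottomrule
\end{tabular}
\end{table}

A few more lines, given in Appendix~\ref{app:more}, strengthen the third bound to $\Theta(C_{13})>6.3158$.

\paragraph{Statement on AI use and computation}
This note was written by an AI system, and no program was run for it. The only quoted inputs to the proof are the two lists printed in~\cite{PS,dBBZ} and the fact that each list meets a specified box in a single word. Their provenance is given after Section~\ref{sec:constructions}.

\section{Improving on products of independent sets}

If $R$ is independent in $C_n^d$, then $R\times R$ is independent in $C_n^{2d}$ and gives the same capacity bound. For $n=7,11,15$, the authors of~\cite{IRCR} remove part of such a product and insert a slightly larger set, following rules tailored to each cycle. For $n=13$ they lift $370$ vectors found by local search in a quotient graph. In all four cases the independence of the result is established by a computational check.

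Gao~\cite{Gao} extracted a general product lemma from the $C_7$ construction and iterated it. Buys, Polak and Zuiddam~\cite{BPZ} applied that lemma to seven cycles and formalised the results in Lean, and Tandon~\cite{Tandon} refined the recursion further. These arguments are built on \emph{private pairs}. A private pair of an independent set $R$ is a pair $(a,b)$ with $a\in R$ and $b\notin R$ such that $a$ is the only neighbour of $b$ in $R$.

For each cycle, the proof in~\cite{BPZ} takes as computed input several private pairs, a division of their endpoints into two independent sets, and an auxiliary independent set with no word adjacent to both parts. It also needs the number of auxiliary words adjacent to neither part, and a schedule of products. For $C_{13}$ it starts from a computed set that already has $62530$ words. For $C_7$, $C_{11}$ and $C_{15}$, this additional work yields better bounds than ours.

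\subsection{Our approach}

We show that a single private pair suffices, with no other information about $R$ and no recursion. In a high power, one private pair produces five large independent sets that are separated from each other in the pattern of a pentagon. Shannon's code $\{(k,2k):k\in\Z_5\}$~\cite{Shannon} then gives a gain that does not depend on $n$, $d$ or $|R|$. The use of exchanged words together with a translate of $R$ comes from~\cite{IRCR}, and the idea of accumulating private pairs in higher powers comes from~\cite{Gao}. What we add is the five-set construction of Lemma~\ref{lem:pair}. Our sets for $C_7$, $C_{11}$ and $C_{15}$ lie in much higher powers than those of~\cite{IRCR}, and we make no claim about the particular powers treated there.

For $C_{13}$ we find a blown-up $39$-cycle in $C_{13}^3$. This was suggested by the table of $370$ vectors in~\cite{IRCR}, in which one coordinate almost always takes one of three values. The number $370$ then appears as $\alpha(C_{39}^2)$, and no search is needed.

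\section{Constructions}\label{sec:constructions}

Throughout, words of $C_n^d$ are elements of $\Z_n^d$. We write $x\sim y$ if every coordinate of $x-y$ lies in $\{0,\pm1\}$, so that $x$ and $y$ are equal or adjacent. Otherwise $x$ and $y$ are \emph{separated}. For sets of words, $X\perp Y$ means that each word of $X$ is separated from each word of $Y$; in particular, $X$ and $Y$ are disjoint. We identify a word with the set containing only that word. Two Cartesian products are separated as soon as their factors in one position are separated.

\subsection{One private pair}

\begin{lemma}\label{lem:pair}
Let $n\ge4$. If $C_n^d$ has an independent set $R$ of size $N\ge2$ with a private pair, then
\[
\Theta(C_n)^d>N+\ln\tfrac{12}{11}>N+0.087.
\]
\end{lemma}

\begin{proof}
Let $(a,b)$ be the private pair, and put
\[
A=R\setminus\{a\},\qquad B=A+(b-a),\qquad c=b+(b-a).
\]
Then $A$ and $B$ are independent sets of size $N-1$, and
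\begin{equation}\label{eq:five}
a\perp A,\qquad b\perp A,\qquad b\perp B,\qquad c\perp B,\qquad a\perp c.
\end{equation}
The first two relations hold by hypothesis, and the next two are their translates. The last holds because $c-a=2(b-a)$ has a coordinate equal to $\pm2$.

\emph{Five sets.}
Fix $m\ge1$, and regard a word of $C_n^{dm}$ as a sequence of $m$ blocks of length $d$. Define
\begin{align*}
P_0&=A^m, & P_1&=\bigcup_{i=1}^m A^{i-1}\times b\times A^{m-i},\\
P_2&=B^m, & P_3&=\bigcup_{i=1}^m A^{i-1}\times c\times B^{m-i},\\
&& P_4&=\bigcup_{i=1}^m B^{i-1}\times a\times A^{m-i}.
\end{align*}
In each union, the terms with indices $i<j$ are separated in block $j$, by~\eqref{eq:five}. Hence all five sets are independent, with sizes
\[
|P_0|=|P_2|=u:=(N-1)^m,\qquad |P_1|=|P_3|=|P_4|=v:=m(N-1)^{m-1}.
\]
Moreover,
\begin{equation}\label{eq:pentagon}
P_k\perp P_{k+1}\qquad\text{for all }k\in\Z_5.
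\end{equation}
Indeed, the displayed block $b$ separates $P_1$ from both $P_0$ and $P_2$, the block $c$ separates $P_3$ from $P_2$, and the block $a$ separates $P_4$ from $P_0$. To compare term $i$ of $P_3$ with term $j$ of $P_4$, look at block $\min(i,j)$. The two factors there are $(c,B)$ if $i<j$, $(c,a)$ if $i=j$, and $(A,a)$ if $i>j$. Each of these pairs is separated.

\emph{The replacement.}
The set $J=(A\cup\{b\})^m$ is independent and has $N^m$ words. It is the disjoint union of $P_0$, $P_1$ and the set $Z$ of its words with at least two blocks equal to $b$. A word of any $P_k$ has at most one block outside $A\cup B$, and $b\perp A\cup B$. Therefore $Z\perp P_k$ for every $k$. Now let
\[
I=\bigl(J^2\setminus(P_0\cup P_1)^2\bigr)\ \cup\ \bigcup_{k\in\Z_5}P_k\times P_{2k}.
\]
Each of these six parts is independent. A word of the first part has one of its halves in $Z$, so it is separated from the other five parts. Those five are pairwise separated by~\eqref{eq:pentagon}, since distinct $k,l\in\Z_5$ satisfy $k-l=\pm1$ or $2k-2l=\pm1$. Thus $I$ is independent in $C_n^{2dm}$, and
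\[
|I|=N^{2m}-(u+v)^2+(u^2+vu+uv+v^2+v^2)=N^{2m}+v^2.
\]

\emph{The choice of $m$.}
Take $m=\lfloor N/2\rfloor$. The ratio $v^2/N^{2m}$ equals $\frac14(1-\frac1N)^{N-1}$ for odd $N$ and $\frac14(1-\frac1N)^{N-2}$ for even $N$. In both cases it exceeds $\frac1{4e}>\frac1{11}$. Since $2m\le N$,
\[
\Theta(C_n)^d\ge|I|^{1/(2m)}>N\bigl(\tfrac{12}{11}\bigr)^{1/N}>N+\ln\tfrac{12}{11}=N+0.08701\ldots\qedhere
\]
\end{proof}

\subsection{\texorpdfstring{7-Cycle $C_7$}{7-Cycle C7}}\label{sec:seven}

Polak and Schrijver print an independent set $R\subseteq\Z_7^5$ of size $367$ in the appendix of~\cite{PS}. Take $b=(2,3,5,4,6)$. The words $x\sim b$ form the box
\[
\{1,2,3\}\times\{2,3,4\}\times\{4,5,6\}\times\{3,4,5\}\times\{5,6,0\},
\]
and the only word of their list in this box is $a=(1,3,4,4,6)$. So $(a,b)$ is a private pair, and Lemma~\ref{lem:pair} gives $\Theta(C_7)^5>367.087$.

\subsection{\texorpdfstring{11-Cycle $C_{11}$}{11-Cycle C11}}

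An independent set of size $148$ in $C_{11}^3$ was first found in~\cite{Baumert}. We obtain one by rounding a cyclic group, as in~\cite{PS,dBBZ}, because a private pair can be read off from this description.

Call a residue modulo $148$ \emph{far} if it lies in $\{27,\dots,121\}$. We claim that for each nonzero $t\in\Z_{148}$, one of $t$, $11t$, $27t$ is far. By symmetry under negation, it suffices to treat $1\le t\le26$. The residue $11t$ is far for $3\le t\le11$ and for $16\le t\le24$. In the remaining cases $27t$ is far:
\[
\begin{array}{c|cccccccc}
t&1&2&12&13&14&15&25&26\\ \hline
27t \bmod 148&27&54&28&55&82&109&83&110
\end{array}
\]

Define $\rho:\Z_{148}\to\Z_{11}$ by $\rho(x)=\lfloor11x/148\rfloor$. For $27\le h\le121$ we have $2<11h/148<9$. Hence $\rho(x+h)-\rho(x)\in\{2,\dots,9\}$ for all $x$, and $\rho(h)\in\{2,\dots,8\}$. The first property and the claim show that the $148$ words
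\[
\bigl(\rho(t),\rho(11t),\rho(27t)\bigr),\qquad t\in\Z_{148},
\]
are pairwise separated. By the second property, each word with $t\ne0$ has a coordinate in $\{2,\dots,8\}$, so it is separated from $b=(10,0,0)$. Thus $a=(0,0,0)$ and $b$ form a private pair, and Lemma~\ref{lem:pair} gives $\Theta(C_{11})^3>148.087$.

\subsection{\texorpdfstring{13-Cycle $C_{13}$}{13-Cycle C13}}

\begin{lemma}\label{lem:39}
For every $k\ge1$, $\alpha(C_{13}^{3k})\ge13^k\,\alpha(C_{39}^k)$.
\end{lemma}

\begin{proof}
For $s\in\Z_{39}$, both $s$ and $\lfloor s/3\rfloor$ are well defined modulo $13$. For $x\in\Z_{13}$, put
\[
\varphi(s,x)=\bigl(s,\ x,\ 2x+\lfloor s/3\rfloor\bigr)\in\Z_{13}^3.
\]
Suppose that $\varphi(s,x)\sim\varphi(s',x')$. By the last two coordinates, $\lfloor s/3\rfloor$ and $\lfloor s'/3\rfloor$ are at circular distance at most $3$ in $\Z_{13}$. So $s-s'\equiv h\pmod{39}$ for an integer $h$ with $|h|\le3\cdot3+2=11$. By the first coordinate, $h\equiv0,\pm1\pmod{13}$. Hence $h\in\{0,\pm1\}$, that is, $s\sim s'$ in $C_{39}$. If in addition $s=s'$, then $x-x'$ and $2(x-x')$ both lie in $\{0,\pm1\}$, which forces $x=x'$.

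Consequently, if $S$ is independent in $C_{39}^k$, then the words
\[
\bigl(\varphi(s_1,x_1),\dots,\varphi(s_k,x_k)\bigr),\qquad s\in S,\quad x\in\Z_{13}^k,
\]
are pairwise separated, and there are $13^k|S|$ of them.
\end{proof}

It is classical that $\alpha(C_{39}^2)=370$~\cite[Theorem~2]{Baumert}, and the lower bound follows from the same reasoning. Take the $370$ words $(s,\lfloor s/19\rfloor)\in\Z_{39}^2$ with $s=0,2,\dots,738$, and note that $19\cdot39=741$. If the words for $s$ and $s'$ are not separated, then $s-s'\equiv h\pmod{741}$ with $|h|\le19+18=37$ and $h\equiv0,\pm1\pmod{39}$. So $h\in\{0,\pm1\}$, which for these values of $s$ and $s'$ means $s=s'$.

Lemma~\ref{lem:39} now gives $\Theta(C_{13})^6\ge\alpha(C_{13}^6)\ge13^2\cdot370=62530$.

\subsection{\texorpdfstring{15-Cycle $C_{15}$}{15-Cycle C15}}\label{sec:fifteen}

De Boer, Buys and Zuiddam print an independent set $R\subseteq\Z_{15}^4$ of size $2842$ in Appendix~B of~\cite{dBBZ}. Take $b=(1,1,14,9)$. The words $x\sim b$ form the box
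\[
\{0,1,2\}\times\{0,1,2\}\times\{13,14,0\}\times\{8,9,10\},
\]
and the only word of their list in this box is $a=(1,0,14,9)$. So $(a,b)$ is a private pair, and Lemma~\ref{lem:pair} gives $\Theta(C_{15})^4>2842.087$.

\section*{Data Availability}

The lists used in Sections~\ref{sec:seven} and~\ref{sec:fifteen} appear in full in~\cite{PS} and~\cite{dBBZ}. The two pairs were found in~\cite{IRCR}, where they are called $(r_0,q_0)$ and $(D_0,Q_0)$. That paper first alters twelve words of the $C_{15}$ list, but all the words removed or added begin with $13$ or $14$ and so lie outside our box. We quote these data and have not rechecked them against the lists. Each box statement can be checked in one pass through the corresponding list.

The proof uses only the existence of independent sets of size $367$ in $C_7^5$ and size $2842$ in $C_{15}^4$ with at least one private pair each. This has also been certified independently in Lean: the base sets of these sizes in~\cite[Sections~3 and~4]{BPZ} come with eight and three private pairs, respectively.

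\appendix
\section{\texorpdfstring{An Additional Lower Bound for $C_{13}$}{An Additional Lower Bound for C13}}\label{app:more}

This appendix is not needed for Theorem~\ref{thm:main}. We apply Lemma~\ref{lem:39} with $k=5$, using two ideas that go back to~\cite{Baumert}: the linear code in $C_{2^k+1}^k$, and the expansion of a code to a longer cycle.

Define $f:\Z_{39}\to\Z_{33}$ by $f(s)=s$ for $0\le s\le36$, $f(37)=35$ and $f(38)=34$, with values read modulo $33$. The images of adjacent vertices differ by $\pm1$. Give $s\in\Z_{39}^5$ the colour $\sum_{i=1}^5 2^{i-1}f(s_i)\in\Z_{33}$. The colours of adjacent words differ by $\sum_{i=1}^5\varepsilon_i2^{i-1}$, where the $\varepsilon_i\in\{0,\pm1\}$ are not all zero. This is a nonzero integer of absolute value at most $31$, so every colour class is independent. Hence $\alpha(C_{39}^5)\ge39^5/33$, and
\[
\Theta(C_{13})\ge\Bigl(\frac{13^5\cdot39^5}{33}\Bigr)^{1/15}>6.3158.
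\]
For comparison, the bound obtained in~\cite{BPZ} by iterating Gao's product is $6.302455\ldots$.

\end{document}
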